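# Bregman's Projection Method Using the Quasi D-Function: A Classification of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Bregman's method minimizes a D-function over an intersection of affine subspaces by projecting onto them in turn. On the nonnegative orthant, it finds the minimizer even when no interior point is feasible. We determine the symmetric cones on which this remains true, assuming that the problem is feasible, that each subspace meets the interior of the cone, and that the control is almost cyclic. For entropy-like quasi D-functions, the method finds the minimizer on every product of an orthant and at most one second-order cone. On every other symmetric cone, it fails for each finite Legendre kernel, spectral or not, that is locally strongly convex and locally Hölder continuous with exponent greater than 1/3. More precisely, there are two affine subspaces and an open set of starting points for which the iterates converge linearly to a feasible point that is not optimal. It follows that Csiszár's theorem on iterated information projections holds for density matrices exactly up to order three, and that the noncommutative Sinkhorn algorithm with a singular reference state can return a nonoptimal coupling.

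**Keywords** Bregman projections · Quasi D-functions · Second-order cones · Symmetric cones · Constraint qualifications

## 1 Introduction

Let $\mathcal K$ be a symmetric cone in a Euclidean space $V$, let $L_1,\dots,L_m$ be affine subspaces of $V$, and let $x^0\in\operatorname{int}\mathcal K$. We study the problem

$$\min\ H(x,x^0)\quad\text{s.t.}\quad x\in\mathcal F:=\mathcal K\cap L,\qquad L:=L_1\cap\dots\cap L_m. \tag{1}$$

Here $H(x,x'):=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$, and $h$ is a kernel in the following sense.

**Definition 1.1** A *kernel* is a continuous strictly convex function $h:\mathcal K\to\mathbb R$ that is differentiable on $\operatorname{int}\mathcal K$, with $\|\nabla h(x)\|\to\infty$ as $x$ tends to a boundary point. It is *regular* if there is $\alpha>1/3$ such that, on each bounded subset of $\mathcal K$ and for some $C>0$,

$$|h(x)-h(x')|\le C\|x-x'\|^\alpha,\qquad \|x-x'\|^2\le C\,H(x,x'),$$

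where $x'$ is interior in the second inequality.

Bregman's method [1] generates the sequence

$$x^k=\operatorname*{argmin}\{H(x,x^{k-1})\mid x\in\mathcal K\cap L_{i(k)}\},\qquad k\ge1. \tag{2}$$

We make two standing assumptions.

**(A1)** $\mathcal F\ne\emptyset$, and each $L_i$ meets $\operatorname{int}\mathcal K$.

**(A2)** For some $N$, every index occurs among any $N$ consecutive values of $i(k)$.

We call the method *correct for $h$* if, for all data satisfying (A1)–(A2) and all $x^0$, the sequence converges to the solution $x^*$ of (1). The intersection $L$ is not required to meet $\operatorname{int}\mathcal K$.

For the entropy on the orthant, correctness is Csiszár's theorem [2]. It underlies iterative scaling and Sinkhorn's algorithm for matrices with zero entries. Other kernels are treated in [3–5]. The classical argument uses the implication

$$x^k\to x\ \Longrightarrow\ H(x,x^k)\to0. \tag{3}$$

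The general theory of Legendre kernels [6, 7] dispenses with (3) when some interior point is feasible.

Pan and Chen [8] introduced *quasi D-functions* on the second-order cone, with $h$ the trace of a scalar function. Related distances on semidefinite and symmetric cones appear in [9, 10]. They observed that (3) fails at the boundary [8, Remark 3.1], and showed that the accumulation points of their proximal-like algorithm are optimal nevertheless. Pauwels [11] later proved that, for continuous Legendre kernels on compact domains, (3) holds only on polytopes.

This raises the question of whether a quasi D-function can replace a D-function in method (2), for which condition (3) was designed. Matrix projection methods are studied by Dhillon and Tropp [12], and by Ji [13], who analyzes exact and approximate versions through a duality theorem. Feliciangeli, Gerolin and Portinale [14] prove convergence of the noncommutative Sinkhorn algorithm for nonsingular reference states. Weis and Knauf [15] show that the closure of a matrix exponential family can contain states that do not maximize entropy under their own moment constraints. Their result concerns the geometry of the family, and does not say whether (2) can reach such a state.

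We answer the question by a classification (Theorem 5.1), which has two parts.

- **Convergence.** For entropy-like quasi D-functions, the method is correct on every product of an orthant and at most one second-order cone. On an arbitrary symmetric cone, it suffices that some feasible point have at most one zero eigenvalue outside the orthant factor (Theorem 3.2). For the constraint of [8], and for any number of second-order cone constraints whose matrices each have full column rank, every quasi D-function works (Theorem 3.1).
- **Failure.** On a symmetric cone that is not a product of an orthant and at most one second-order cone, the method is correct for no regular kernel (Theorem 4.1). The example uses two subspaces of codimension at least two.

The convergence proofs combine estimates of the unbounded dual iterates with Hoffman's error bound [16]. In the entropy-like case they also use a summability argument of the kind introduced by Boyle and Dykstra [17].

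Section 2 collects the needed facts on symmetric cones and projections. Sections 3 and 4 prove the two parts above. Section 5 states the classification, draws its consequences for density matrices, and gives a modified method that converges on all symmetric cones. Section 6 concludes.

Throughout, $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid\|x_2\|\le x_1\}$, and $\mathbb S^n$ is the space of real symmetric matrices of order $n$. We write $\operatorname{ri}$ for the relative interior and $L-L$ for the direction space of $L$. The letter $C$ denotes a positive constant that may change from line to line and does not depend on the iteration.

## 2 Preliminaries

We recall some facts from [18]. The cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $V$, with unit $e$, rank $r$ and inner product $\langle x,x'\rangle=\operatorname{tr}(x\circ x')$. Each $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ip_i$, where the $p_i$ are orthogonal primitive idempotents with sum $e$. Any two primitive idempotents satisfy

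$$\langle p,q\rangle\ge0,\qquad\langle p,e\rangle=\|p\|=1,\qquad\|p-q\|^2=2(1-\langle p,q\rangle).$$

The algebra $V$ is a product of simple algebras. Those of rank one give half-lines. Those of rank two give the cones $\mathcal K^n$, $n\ge3$, and contain $\mathbb S^2$ as a subalgebra. Those of higher rank contain $\mathbb S^3$ as a subalgebra.

For $\phi:\mathbb R_+\to\mathbb R$, put $d(s,t):=\phi(s)-\phi(t)-\phi'(t)(s-t)$.

**Definition 2.1** The function $\phi$ is *admissible* if it is continuous and strictly convex, it is continuously differentiable on $\mathbb R_{++}$, $\phi'(t)\to-\infty$ as $t\downarrow0$, and $d$ has bounded level sets in each variable. It is *entropy-like* if, in addition, it is twice continuously differentiable on $\mathbb R_{++}$ and, for each $R>0$, there is $C$ with

$$1/C\le\phi''(t)\le C/t,\qquad 0<t\le R.$$

Admissibility is Property 3.1 of [8]. It implies $t\phi'(t)\to0$ as $t\downarrow0$, since $|t\phi'(t)|\le\phi(0)-\phi(t)$ for small $t$.

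The *quasi D-function* of $\phi$ is the function $H$ generated by $h(x)=\sum_i\phi(\lambda_i)$. On $\operatorname{int}\mathcal K$, one has $\nabla h(x)=\sum_i\phi'(\lambda_i)p_i$; see [8, 19]. The first identity below is the one behind Klein's inequality; compare [12].

**Lemma 2.1** *Let $\phi$ be admissible. Let $x=\sum_i\lambda_ip_i\in\mathcal K$, $x'=\sum_j\mu_jq_j\in\operatorname{int}\mathcal K$, and $w_{ij}=\langle p_i,q_j\rangle$. Then*

$$H(x,x')=\sum_{i,j}w_{ij}\,d(\lambda_i,\mu_j),\qquad\|x-x'\|^2=\sum_{i,j}w_{ij}(\lambda_i-\mu_j)^2. \tag{4}$$

*Moreover:*

(a) *$h$ is a kernel.*

(b) *Along bounded sequences, $H(x,x')\to0$ implies $x-x'\to0$.*

(c) *If, on bounded intervals, $\phi$ is strongly convex and Hölder continuous with an exponent $\alpha>1/3$, then $h$ is regular.*

*Proof* The matrix $(w_{ij})$ is doubly stochastic, and (4) follows by expansion. The second identity holds for all $x,x'\in V$.

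(a) Let $\bar x=\sum_j\bar\mu_j\bar q_j$ be a proper convex combination of $x,\tilde x\in\mathcal K$. Each $\bar\mu_j=\langle\bar x,\bar q_j\rangle$ is a weighted mean of the eigenvalues of $x$ and $\tilde x$. Jensen's inequality gives convexity of $h$. Equality forces $\lambda_i=\bar\mu_j$ whenever $\langle p_i,\bar q_j\rangle>0$, hence $x=\bar x$ by (4). The remaining properties are immediate.

(b) We have $d(s,t)\ge\phi(s)+\phi(t)-2\phi((s+t)/2)$. The right-hand side is continuous on $\mathbb R_+^2$ and positive for $s\ne t$. Thus, on bounded sets, for every $\epsilon>0$ there is $C_\epsilon$ with $(s-t)^2\le\epsilon+C_\epsilon d(s,t)$. Now apply (4).

(c) Use (4) and $h(x)-h(x')=\sum_{i,j} w_{ij}(\phi(\lambda_i)-\phi(\mu_j))$. □

**Example 2.1** The three functions considered in [8] are

$$t\log t-t,\qquad t\log t-(1+t)\log(1+t)+(1+t)\log2,\qquad t^2-\sqrt t.$$

The first two are entropy-like. All three generate regular kernels, as does every entropy-like function.

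**Lemma 2.2** *Let $h$ be any kernel, and let $\Lambda$ be an affine subspace meeting $\operatorname{int}\mathcal K$. For $x\in\operatorname{int}\mathcal K$, the function $H(\cdot,x)$ has a unique minimizer $x'$ on $\mathcal K\cap\Lambda$. This point is interior and depends continuously on $x$. Furthermore, $\nabla h(x')-\nabla h(x)\perp\Lambda-\Lambda$, and*

$$H(p,x)=H(p,x')+H(x',x),\qquad\forall p\in\mathcal K\cap\Lambda. \tag{5}$$

*Proof* The convex function $H(\cdot,x)$ has $x$ as its only minimizer on $\mathcal K$, so its level sets are bounded. This gives existence, and strict convexity gives uniqueness. Interiority and orthogonality follow from [20, Theorems 23.8 and 26.1]. The unique minimizer of a closed convex function is stable under small linear perturbations, which gives continuity. Finally, (5) follows from the three-point identity

$$H(p,x')+H(x',x)-H(p,x)=\langle\nabla h(x')-\nabla h(x),x'-p\rangle. \tag{6}$$

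□

## 3 Convergence of the Method Using the Quasi D-Function

In this section, $H$ is the quasi D-function of an admissible $\phi$. Put

$$y^k:=\nabla h(x^k),\qquad d_k:=H(x^k,x^{k-1}),\qquad W:=(L-L)^\perp.$$

By Lemma 2.2, $y^k-y^0\in W$. Hence

$$g_k:=\langle y^k-y^0,x^k-z\rangle$$

does not depend on the choice of $z\in L$.

For intersecting affine subspaces, $\operatorname{dist}(\cdot,L)\le C\sum_i\operatorname{dist}(\cdot,L_i)$. With $P_W$ the orthogonal projector onto $W$, (A2) therefore gives

$$\operatorname{dist}(x^k,L)\le C\sum_{l=k+1}^{k+N}\|P_W(x^l-x^{l-1})\|. \tag{7}$$

**Lemma 3.1** *The sequence $\{x^k\}$ is bounded, $\sum_kd_k<\infty$, $x^k-x^{k-1}\to0$, and all accumulation points lie in $\mathcal F$. The limit $\delta:=\lim_kH(x^*,x^k)$ exists, and $\liminf_kg_k\ge\delta$. If $\delta=0$, then $x^k\to x^*$.*

*Proof* By (5), $H(z,x^k)=H(z,x^{k-1})-d_k$ for $z\in\mathcal F$. Thus $\delta$ exists and $\sum_k d_k<\infty$.

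By (4), each eigenvalue $\mu$ of $x^k$ satisfies $d(\lambda,\mu)\le rH(x^*,x^0)$ for some eigenvalue $\lambda$ of $x^*$. So $\{x^k\}$ is bounded. Lemma 2.1(b) and (7) give the assertions on the steps and the accumulation points.

By (6),
$$g_k=H(x^*,x^k)+H(x^k,x^0)-H(x^*,x^0).$$
Since the accumulation points are feasible, $\liminf_k H(x^k,x^0)\ge H(x^*,x^0)$. Hence $\liminf_k g_k\ge\delta$. The last assertion is Lemma 2.1(b). □

We next describe how $y^k$ diverges. Fix $\bar z\in\operatorname{ri}\mathcal F$ and a decomposition $V=V_1\times\dots\times V_q$ into Jordan algebras with units $e_j$. Call block $j$

- *full* if $\bar z_j$ has no zero eigenvalue;
- *null* if $\bar z_j=0$;
- *critical* if $\bar z_j\ne0$ has exactly one zero eigenvalue.

For a critical block, let $c_j$ be the primitive idempotent of the zero eigenvalue. Every $z\in\mathcal F$ satisfies $z_j=0$ in null blocks and $\langle z_j,c_j\rangle=0$ in critical blocks.

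In a critical block, let $t_j^k$ be the smallest eigenvalue of $x_j^k$, let $n_j^k$ be its idempotent, and put

$$S_j^k:=-\phi'(t_j^k),\qquad\epsilon_j^k:=\|n_j^k-c_j\|.$$

**Lemma 3.2** *Suppose that every block is full, null or critical. Then the following hold for large $k$.*

(a) *In a full block, $y_j^k$ is bounded. In a critical block, $t_j^k\to0$, the other eigenvalues stay away from zero, and $y_j^k=-S_j^kn_j^k+O(1)$.*

(b) *In a critical block,*
$$S_j^k(\epsilon_j^k)^2\le C,\qquad S_j^k\|n_j^{k+1}-n_j^k\|^2\le Cd_{k+1},\qquad S_j^k(t_j^k+t_j^{k+1})\to0.$$

(c) *If $\delta>0$, then for each $k$ some critical block satisfies $S_j^k(\epsilon_j^k)^2\ge1/C$.*

(d) *If all null blocks are one-dimensional, then*
$$g_k\le C\Big(1+\sum_{j\ \mathrm{critical}}S_j^k\epsilon_j^k\Big)\operatorname{dist}(x^k,L).$$

*Proof* For $s$ in a compact subset of $\mathbb R_{++}$ and small $t>0$,

$$d(s,t)\ge|\phi'(t)|/C. \tag{8}$$

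(a) Set $c_j=0$ in a full block. Since $H(\bar z,x^k)$ is bounded, (4) and (8) show that every eigenvalue $\mu$ of $x_j^k$, with idempotent $p$, satisfies

$$(1-\langle c_j,p\rangle)\,|\phi'(\mu)|\le C. \tag{9}$$

This settles full blocks. In a critical block, at most one idempotent of the spectral decomposition has $\langle c_j,p\rangle>1/2$. So all eigenvalues but one stay away from zero. Also $t_j^k\le\langle x_j^k,c_j\rangle\to0$.

(b) The first bound is (9) with $p=n_j^k$. For the second, apply (4) to $d_{k+1}$, and keep the terms that pair $n_j^k$ with the idempotents of $x_j^{k+1}$ other than $n_j^{k+1}$. By (8),
$$d_{k+1}\ge(1-\langle n_j^{k+1},n_j^k\rangle)S_j^k/C.$$
The term pairing $n_j^{k+1}$ with $n_j^k$ has weight tending to one. Therefore
$$d(t_j^{k+1},t_j^k)=\phi(t_j^{k+1})-\phi(t_j^k)+S_j^k(t_j^{k+1}-t_j^k)\to0.$$
Together with $t\phi'(t)\to0$, this gives the third assertion.

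(c) Evaluate $g_k$ at the point $z^k\in\mathcal F$ nearest to $x^k$, noting that $x^k-z^k\to0$. The term containing $y^0$ and the full blocks contribute $o(1)$. So do the null blocks, because $t\phi'(t)\to0$.

In a critical block, $C(e_j-c_j)-z_j^k$ belongs to the cone. By (a), this block contributes at most
$$S_j^k\langle n_j^k,z_j^k\rangle+o(1)\le CS_j^k(\epsilon_j^k)^2+o(1).$$
Now use $\liminf_k g_k\ge\delta$.

(d) Put $c_j=e_j$ in null blocks. Let $\mathcal N$ be the polyhedral cone generated by the vectors $-c_j$, for $j$ null or critical. Let $B_k$ denote the expression in parentheses. By (a), $\operatorname{dist}(y^k-y^0,\mathcal N)\le CB_k$.

Hoffman's bound [16] gives $\operatorname{dist}(w,W\cap\mathcal N)\le C\operatorname{dist}(w,\mathcal N)$ for $w\in W$. Hence $y^k-y^0=w+w'$, with $w\in W\cap\mathcal N$, $w'\in W$ and $\|w'\|\le CB_k$. Then
$$\langle w,x^k-\bar z\rangle=\langle w,x^k\rangle\le0,\qquad\langle w',x^k-\bar z\rangle\le\|w'\|\operatorname{dist}(x^k,L).$$
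Adding the two inequalities proves (d). □

Our first theorem imposes nothing on $\phi$ beyond admissibility. For $q=1$, its feasible region and distance are those of [8].

**Theorem 3.1** *Let $\phi$ be admissible and $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_q}$, with $n_j\ge2$. Assume (A1)–(A2), and suppose that all $L_i$ lie in*
$$\mathcal M=\{(A_1\zeta+b_1,\dots,A_q\zeta+b_q)\mid\zeta\in\mathbb R^\ell\},$$
*where each $A_j$ has rank $\ell$. Then $x^k\to x^*$. In particular, the method is correct for every quasi D-function on $\mathcal K^n$.*

*Proof* If $\mathcal F$ is a singleton, use Lemma 3.1. Otherwise, let $v\ne0$ be a difference of two feasible points. Each map $u\mapsto u_j$ is injective on $\mathcal M-\mathcal M$, so $v_j\ne0$ for all $j$. Thus every block is full or critical. In a critical block, $v_j$ is a multiple of $e_j-c_j$.

Suppose that $\delta>0$. By Lemma 3.2(c), a critical block exists. Put $|u|_*:=\operatorname{dist}(u,\mathbb Rv)$ and $\rho_k:=|x^k-\bar z|_*$. For each critical $j$, the seminorm $|u|_*$ is equivalent on $\mathcal M-\mathcal M$ to $\operatorname{dist}(u_j,\mathbb R(e_j-c_j))$.

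With $\lambda_j^k$ the larger eigenvalue of $x_j^k$, we have

$$x_j^k=\lambda_j^k(e_j-c_j)+t_j^kn_j^k-\lambda_j^k(n_j^k-c_j). \tag{10}$$

Hence $\rho_k\le C(t_j^k+\epsilon_j^k)$. By Lemma 3.2(b),

$$S_j^k\epsilon_j^k\rho_k\le C\qquad\text{for every critical }j. \tag{11}$$

Now take the block $j=j(k)$ given by Lemma 3.2(c), and write $\epsilon=\epsilon_j^k$. By Lemma 3.2(b),
$$t_j^k+t_j^{k+1}=o(\epsilon^2),\qquad\|n_j^{k+1}-n_j^k\|=o(\epsilon).$$
Also $\lambda_j^{k+1}-\lambda_j^k\to0$. The component of $n_j^k-c_j$ along the unit vector $e_j-c_j$ is $\epsilon^2/2$. Therefore (10) yields
$$\rho_k\ge\epsilon/C,\qquad|x^{k+1}-x^k|_*=o(\epsilon)=o(\rho_k).$$

It follows that $\rho_{k+1}/\rho_k\to1$. Since $P_Wv=0$, (7) gives $\operatorname{dist}(x^k,L)=o(\rho_k)$. Lemma 3.2(d) and (11) now give $\limsup_k g_k\le0$, a contradiction. □

The next theorem allows polyhedral constraints and cones of any rank. Its main step is a linear bound on the growth of $S_j^k$.

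**Theorem 3.2** *Let $\phi$ be entropy-like, let $V=\mathbb R^p\times V'$, and assume (A1)–(A2). Suppose that the $V'$-component of some feasible point has at most one zero eigenvalue, or that the $V'$-component of every feasible point is zero. Then $H(x^*,x^k)\to0$ and $x^k\to x^*$.*

*Proof* Take as blocks the $p$ coordinates and $V'$. The $V'$-component of $\bar z$ has the largest rank among feasible points, so Lemma 3.2 applies.

Suppose that $\delta>0$. Then $V'$ is critical, and it is the only critical block. We drop its index and write $S_k$, $n^k$, $\epsilon_k$ and $c$. By Lemma 3.2(a) and (c),

$$\beta_k:=\langle x^k,c\rangle\ge(1-\langle n^k,c\rangle)/C\ge1/(CS_k). \tag{12}$$

Let $J$ be the set of null coordinates, and consider the polyhedra
$$P_i:=\{\xi\in L_i-L_i\mid\langle\xi,c\rangle=1,\ \xi_j\ge0\ (j\in J)\}.$$
Each nonempty $P_i$ is the sum of a fixed polytope and its recession cone. Recession directions have nonnegative coordinates in $J$. Since $(x^k-\bar z)/\beta_k\in P_{i(k)}$, its polytope part $\xi^k\in P_{i(k)}$ satisfies

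$$\|\xi^k\|\le C,\qquad0\le\xi_j^k\le x_j^k/\beta_k\quad(j\in J). \tag{13}$$

We have $\langle y^k-y^{k-1},\xi^k\rangle=0$. By Lemma 3.2(a), this reads

$$(S_k-S_{k-1})\langle n^k,\xi^k\rangle=-S_{k-1}\langle n^k-n^{k-1},\xi^k\rangle+\sum_{j\in J}\xi_j^k\big[\phi'(x_j^k)-\phi'(x_j^{k-1})\big]+O(1). \tag{14}$$

Here $\langle n^k,\xi^k\rangle\to1$. By Lemma 3.2(b), the first term on the right is at most
$$C\sqrt{S_{k-1}d_k}\le C(1+S_{k-1}d_k).$$

To bound the sum, we use the following inequality for bounded $s,t>0$:
$$\phi'(s)-\phi'(t)\le C+2d(s,t)/s.$$
Indeed, $\phi'(s)-\phi'(s/2)\le C$ because $\phi$ is entropy-like, which settles the case $t\ge s/2$. If $t<s/2$, use in addition
$$d(s,t)=\int_t^s(\phi'(u)-\phi'(t))\,du\ge\frac s2\,(\phi'(s/2)-\phi'(t)).$$
By (12)–(13), the sum in (14) is therefore at most $C+2d_k/\beta_k\le C(1+S_kd_k)$.

We have shown that, for large $k$,
$$(1-Cd_k)S_k\le(1+Cd_k)S_{k-1}+C.$$
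Since $\sum_k d_k<\infty$, it follows that $S_k\le Ck$. Then $S_k\epsilon_k\le C\sqrt{S_k}\le C\sqrt k$, and Lemma 3.2(d) gives
$$\delta/2\le g_k\le C\sqrt k\,\operatorname{dist}(x^k,L).$$
Thus $\sum_k\operatorname{dist}(x^k,L)^2=\infty$. But $\|x^k-x^{k-1}\|^2\le Cd_k$, so this series converges by (7). The contradiction shows that $\delta=0$. □

## 4 Failure on the Remaining Symmetric Cones

In this section, $\mathcal K$ is not a product of an orthant and at most one second-order cone, and $h$ is any regular kernel. We may assume $1/3<\alpha\le1/2$. Put $\gamma:=3\alpha-1\in(0,\alpha]$.

The algebra $V$ contains a subalgebra $\mathbb S^2\times\mathbb S^2$ or $\mathbb S^3$, with unit $e^\circ$. In the respective cases, let $E$ be the space of elements

$$\left(\begin{bmatrix}a&\theta_1\\\theta_1&\kappa_1\end{bmatrix},\begin{bmatrix}a&\theta_2\\\theta_2&\kappa_2\end{bmatrix}\right)\qquad\text{or}\qquad\begin{bmatrix}a&\theta_1&\theta_2\\\theta_1&\kappa_1&\kappa_{12}\\\theta_2&\kappa_{12}&\kappa_2\end{bmatrix},$$

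and let $Q$ be its positive semidefinite part. We treat the two cases together. In the first, all terms involving the index $12$ or the coefficient $\tau$ below are omitted.

The affine subspace $E+(e-e^\circ)$ meets $\mathcal K$ in $Q+(e-e^\circ)$, and it meets $\operatorname{int}\mathcal K$ in $\operatorname{int}Q+(e-e^\circ)$. We identify this subspace with $E$ and restrict $h$ to it. The derivative of $h$ at a point of $\operatorname{int}Q$ is then a linear functional on $E$, which we write as

$$y=Aa+B_1\theta_1+B_2\theta_2-T_1\kappa_1-T_2\kappa_2+\tau\kappa_{12}.$$

Define

$$\begin{aligned}L_1&:=\{x\in E\mid\theta_2=2\theta_1-\kappa_1,\ \kappa_2=4\kappa_1\},\\ L_2&:=\{x\in E\mid\theta_1=2\theta_2-\kappa_2,\ \kappa_1=4\kappa_2\}.\end{aligned} \tag{15}$$

The point of $L_1$ with $a=1$, $\theta_1=\kappa_{12}=0$ and small $\kappa_1>0$ is interior, and likewise for $L_2$. Let $\hat x$ have $a=1$ and all other entries zero. Then $\mathcal F=\mathbb R_+\hat x$, so (A1) holds. Neither subspace restricts $a$ or $\kappa_{12}$. By Lemma 2.2, *the coefficients $A$ and $\tau$ are preserved by both projections.*

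For $a>0$ and $v\in\mathbb R^2$, let $R(a,v)\in Q$ have entries $a$, $\theta_j=av_j$, $\kappa_j=av_j^2$ and $\kappa_{12}=av_1v_2$. Taking Schur complements, each $x\in Q$ with $a>0$ can be written as

$$x=R(a,(u_1,u_2))+\Sigma,\qquad u_j=\theta_j/a.$$

Here $\Sigma\in Q$ has only $\kappa$-entries. They are $\sigma_j=\kappa_j-au_j^2\ge0$ and $\sigma_{12}$, with $\sigma_{12}^2\le\sigma_1\sigma_2$. On $L_1$,

$$u_2=2u_1-\kappa_1/a,\qquad\sigma_2=4\sigma_1+\kappa_1(4\theta_1-\kappa_1)/a. \tag{16}$$

On $L_2$, the same holds with the indices exchanged.

The idea of the construction is as follows. On $L_1$, the slack $\sigma_2$ is at least of order $u_1^3$, which keeps the multiplier $T_2$ comparatively small. The next projection can therefore move $u_2$ from about $2u_1$ to about $u_1/2$ at very little cost. The two indices then exchange roles. The distance to $\mathcal F$ halves at each step, while $H(\hat x,x^k)$ hardly decreases.

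To make this precise, put $\psi(t):=h(t\hat x)$ and fix $s\in(0,1)$. Choose $p_s\in\partial\psi(s)$ and $p_1\in\partial\psi(1)$, and set
$$A_0:=p_s-1,\qquad\delta:=p_1-A_0>1.$$
Call $x\in L_j\cap\operatorname{int}Q$ *$\epsilon$-good for $L_j$* if

$$\|x-\hat x\|<\epsilon,\quad|H(\hat x,x)-\delta|<\epsilon,\quad|A-A_0|<1,\quad|\tau|<1,\quad u_j>0,\quad\sigma_j<u_j^2. \tag{17}$$

**Lemma 4.1** *There is $C$ such that the following holds for all small $\epsilon$. Let $x$ be $\epsilon$-good for $L_1$, let $u=u_1$, and let $x'$ be its projection onto $L_2$. Then*
$$H(x',x)\le Cu^\gamma,\qquad\|x'-x\|\le Cu^{\gamma/2},\qquad0.4u\le u_2'\le0.6u,\qquad\sigma_2'<(u_2')^2.$$
*The same holds with the indices 1 and 2 exchanged.*

*Proof* We have $a=1+O(\epsilon)$ and $u=O(\epsilon)$. Put $\eta:=u^\gamma$, and let $y$ be the derivative of $h$ at $x$. Since $au^2\le\kappa_1\le3u^2$, (16) gives

$$0<u_2\le2u,\qquad4\sigma_1+u^3\le\sigma_2\le12u^2. \tag{18}$$

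*Step 1: the multiplier $T_2$ is small.* Convexity gives $y(p-x)\le h(p)-h(x)$ for all $p\in Q$. Taking $p=0$ and $p=2x$ yields $|y(x)|\le C$. Increasing $\kappa_j$ by one yields $T_j\ge-C$. Taking $p=x\pm\Sigma$ yields $|y(\Sigma)|\le C\sigma_2^\alpha$.

Since $y(\Sigma)=-T_1\sigma_1-T_2\sigma_2+\tau\sigma_{12}$ and $\sigma_1\le\sigma_2$, we obtain $|T_2|\le C\sigma_2^{\alpha-1}$. By (18),

$$|T_2|u^2\le C\eta. \tag{19}$$

*Step 2: the multiplier $T_1$ has order $u^{-2}$.* For $\omega\in\mathbb R^2$, put
$$v(\omega):=(u_1,u_2)+u\omega,\qquad f(\omega):=y\big(x-R(a,v(\omega))\big),\qquad M:=aT_1u^2.$$
The function $f$ is quadratic, and $f(0)=y(\Sigma)$. By Step 1, there are numbers $G_1,G_2$ such that, for all $\omega$,
$$f(\omega)=G_1\omega_1+G_2\omega_2+M\omega_1^2+O\big(\eta(1+\|\omega\|^2)\big).$$

For $\|\omega\|\le3$, the point $R(a,v(\omega))$ lies within $O(u)$ of $x$. Hölder continuity gives

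$$f(\omega)=H(R(a,v(\omega)),x)+O(\eta)\ge-C\eta. \tag{20}$$

The choices $\omega=(0,\pm1)$ and $\omega=(\pm t,0)$ yield

$$|G_2|\le C\eta,\qquad|G_1|\le tM+C\eta/t\quad(0<t\le1). \tag{21}$$

The choice $\omega=(-1,-u_2/u)$ gives $M-G_1=H(a\hat x,x)+O(\eta)$. Moreover,
$$H(a\hat x,x)-H(\hat x,x)=\psi(a)-\psi(1)-A(a-1)=O(\epsilon^\alpha).$$
Thus $3\delta/4\le M-G_1\le5\delta/4$ for small $\epsilon$. Taking $t=1/2$ in (21) shows that $M\le C$. Taking $t=\sqrt\eta$ then shows that

$$|G_1|\le C\sqrt\eta,\qquad\delta/2\le M\le C.$$

*Step 3: an expansion of the distance.* Let $p=R(b,v(\omega))+\Sigma'\in Q$, with $1/2\le b\le2$ and $\|p-x\|\le1$. Since $R$ is homogeneous in its first argument,
$$y(x-p)=(1-b/a)\,y(x)+(b/a)f(\omega)-y(\Sigma').$$
Steps 1 and 2 now give

$$H(p,x)=\frac Ma\Big(b\omega_1^2+\frac{\sigma_1'}{u^2}\Big)+O\Big(\|p-x\|^\alpha+\sqrt\eta\,|\omega_1|+\eta\Big(1+\|\omega\|^2+\frac{\sigma_1'+\sigma_2'}{u^2}\Big)\Big). \tag{22}$$

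*Step 4: the projection.* Consider the point $p$ with
$$b=a,\qquad v=(u-u^2/4,\ u/2),\qquad\sigma_1'=a(u^2-v_1^2),\qquad\sigma_2'=\sigma_{12}'=0.$$
It belongs to $L_2\cap Q$. It has $\omega_1=-u/4$, $\omega_2=O(1)$, $\sigma_1'=O(u^3)$ and $\|p-x\|=O(u)$. By (22),
$$H(x',x)\le H(p,x)\le C\eta.$$
Regularity gives $\|x'-x\|\le C\sqrt\eta$. Here $x'$ cannot leave the unit ball about $x$, because $H(\cdot,x)$ is convex and is at least $1/C$ on the boundary of that ball.

Now apply (22) to $p=x'$, and put $Z:=\omega_1^2+\sigma_1'/u^2$. We have
$$\kappa_1'/u^2=b(1+\omega_1)^2+\sigma_1'/u^2\le C(1+Z).$$
Since $b(u_2')^2+\sigma_2'=\kappa_2'=\kappa_1'/4$, both $\omega_2^2$ and $\sigma_2'/u^2$ are at most $C(1+Z)$. Thus (22) gives
$$Z\le C\eta^{\alpha/2}+C\sqrt\eta\,(1+Z).$$

Consequently $Z\to0$ uniformly as $\epsilon\to0$. This means that $u_1'=(1+o(1))u$, $\sigma_1'=o(u^2)$ and $\kappa_2'=O(u^2)$. The counterpart of (16) on $L_2$ gives
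$$u_2'=(1/2+o(1))u,\qquad\sigma_2'\le\sigma_1'/4=o(u^2).$$

The argument uses only the regularity of $h$, so it also applies with the indices exchanged. □

**Lemma 4.2** *For small $\rho>0$, there are points $x_\rho\in L_1\cap\operatorname{int}Q$ with $A=A_0$ and $\tau=0$ such that, as $\rho\to0$,*
$$x_\rho\to\hat x,\qquad H(\hat x,x_\rho)\to\delta,\qquad u_1/\rho\to1,\qquad\sigma_1/\rho^2\to0.$$

*Proof* Consider the linear functionals
$$\pi_\rho:=a-2\theta_1/\rho+\kappa_1/\rho^2,\qquad\ell_\rho:=p_1a-\delta\pi_\rho.$$
On $Q\cap\{a>0\}$, we have $\pi_\rho=a(1-u_1/\rho)^2+\sigma_1/\rho^2\ge0$.

Let $\mathcal B$ be a closed ball about $\hat x$ on which $a\ge1/2$. Let $x_\rho$ minimize $h-\ell_\rho$ over $L_1\cap Q\cap\mathcal B$. By (16), the point of $L_1$ with $a=1$, $u_1=\rho$ and $\sigma_1=\sigma_{12}=0$ lies in $Q$. It tends to $\hat x$ and has $\pi_\rho=0$. Hence the minimum is at most $\psi(1)-p_1+o(1)$.

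In particular, $\pi_\rho(x_\rho)$ is bounded. So $\kappa_1\to0$, and all accumulation points of $x_\rho$ lie on $\mathbb R_+\hat x$. On that ray, $h-p_1a$ has the unique minimizer $\hat x$. Therefore $x_\rho\to\hat x$ and $\pi_\rho(x_\rho)\to0$, which gives the last two limits.

For small $\rho$, the ball constraint is inactive. As in Lemma 2.2, $x_\rho$ is interior, and the derivative of $h$ at $x_\rho$ agrees with $\ell_\rho$ on $L_1$. Thus $A=p_1-\delta=A_0$ and $\tau=0$. Finally,
$$H(\hat x,x_\rho)=h(\hat x)-h(x_\rho)-A_0+\ell_\rho(x_\rho)\to p_1-A_0=\delta.$$
□

**Theorem 4.1** *Let $\mathcal K$ be a symmetric cone that is not a product of an orthant and at most one second-order cone. Let $h$ be a regular kernel, and let $L_1,L_2$ be given by (15). For every $s\in(0,1)$ and $\epsilon>0$, there is a nonempty open set of starting points in $\operatorname{int}\mathcal K$ for which:*

(a) *the solution of (1) is $s^*\hat x$, with $s^*\le s$;*

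(b) *the alternating projections onto $L_1,L_2,L_1,\dots$ converge R-linearly to $\bar a\hat x$, with $|\bar a-1|\le\epsilon$.*

*Proof* We may decrease $\epsilon$ so that Lemma 4.1 applies. For small $\rho$, the point $x_\rho$ is $(\epsilon/2)$-good for $L_1$ and has $u_1<2\rho$. These conditions are open. By Lemma 2.2, they also hold at $x^1$ for all $x^0$ in a neighborhood of $x_\rho$ in $\operatorname{int}\mathcal K$.

Suppose that $x^1,\dots,x^k$ are $\epsilon$-good for their respective subspaces. By Lemma 4.1, for $l\le k$,
$$H(x^{l+1},x^l)\le C(0.6^l\rho)^\gamma,\qquad\|x^{l+1}-x^l\|\le C(0.6^l\rho)^{\gamma/2}.$$
Choose $\rho$ so small that both geometric series have sum less than $\epsilon/2$. By (5), $x^{k+1}$ then satisfies the first two conditions in (17). The next two are preserved by projection, and the last two follow from Lemma 4.1.

By induction, the estimates hold for all $l$. The sequence therefore converges R-linearly to a point of $\mathcal F$ within $\epsilon$ of $\hat x$. Since $\|\hat x\|\ge1$, this proves (b).

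By (5), the function $t\mapsto H(t\hat x,x^0)$ differs by a constant from $H(t\hat x,x^1)$, and hence from $\psi(t)-At$. Since $A<A_0+1=p_s$, its minimizer is at most $s$. This proves (a). □

**Remark 4.1**

(i) The example is stable under perturbation of the starting point, and its residuals decay geometrically. A stopping test based on feasibility or step length cannot detect the error.

(ii) On the cone of $\mathbb S^3$, the nonzero feasible points have two zero eigenvalues. So "one zero eigenvalue" in Theorem 3.2 cannot be replaced by "two".

(iii) On $\mathcal K^3\times\mathcal K^3$, the example shows that full rank of the stacked matrix is not enough in Theorem 3.1.

## 5 The Classification and Its Consequences

**Theorem 5.1** *For a symmetric cone $\mathcal K$, the following are equivalent.*

(a) *$\mathcal K$ is a product of an orthant and at most one second-order cone.*

(b) *Bregman's method is correct for the quasi D-function of every entropy-like $\phi$.*

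(c) *Bregman's method is correct for at least one regular kernel on $\mathcal K$.*

*Proof* A nonzero point of a second-order cone has at most one zero eigenvalue, so (a) implies (b) by Theorem 3.2. Lemma 2.1(c) shows that (b) implies (c). Theorem 4.1, with $s+\epsilon<1$, shows that (c) implies (a). □

A *state* is a positive semidefinite Hermitian matrix of trace one. On states, the quasi D-function of $t\log t-t$ is the relative entropy $D(X\|Y)=\operatorname{tr}X(\log X-\log Y)$.

**Corollary 5.1** *Consider method (2) for the relative entropy, with affine subspaces of the trace-one Hermitian matrices of order $n$. Under (A1)–(A2), it converges to the solution for all data and all nonsingular starting states if and only if $n\le3$.*

*Proof* Let $n\le3$. If some feasible state has rank at least $n-1$, apply Theorem 3.2. Otherwise all feasible states have rank one. The convex set $\mathcal F$ is then a singleton, and Lemma 3.1 applies.

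Let $n\ge4$. Take the sequence $x^k\in\mathbb S^3$ of Theorem 4.1 for the entropy, with $s+\epsilon<1$. Here $s^*=e^A$. Define
$$\tilde L_i:=\{\operatorname{diag}(x,tI_{n-3})\mid x\in L_i,\ t\in\mathbb R\},\qquad X^k:=\frac{\operatorname{diag}(x^k,I_{n-3})}{\operatorname{tr}x^k+n-3}.$$
Then $\log X^k-\log X^{k-1}\in\tilde L_{i(k)}^\perp+\mathbb RI$. So $X^k$ is the projection of $X^{k-1}$ onto the trace-one part of $\tilde L_{i(k)}$.

The feasible states are $\operatorname{diag}(a\hat x,tI_{n-3})$, and the optimal one has $a/t=e^A=s^*$. The limit of $X^k$ has $a/t=\bar a\ne s^*$. □

The noncommutative Sinkhorn algorithm [14] starts from a reference state on a tensor product of two spaces. It alternately projects, in relative entropy, onto the states with a prescribed first marginal and those with a prescribed second marginal. For a singular reference state, we use the usual convention that $D(X\|Y)=+\infty$ unless the range of $X$ lies in that of $Y$. In the commutative case, the algorithm finds the optimal coupling whenever some coupling has finite relative entropy [2].

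**Corollary 5.2** *There is a singular reference state on a finite-dimensional tensor product with the following property. For maximally mixed marginals, a coupling of finite relative entropy exists, but the noncommutative Sinkhorn algorithm converges to a coupling that is not optimal.*

*Proof* We encode the example of Corollary 5.1 with $n=4$, using the quantum one-time pad [21].

Let $F_1,\dots,F_\nu$ and $G_1,\dots,G_\nu$ be Hermitian bases of $\tilde L_1^\perp$ and $\tilde L_2^\perp$. For $\sigma,\tau\in\{\pm1\}^\nu$ and small $\epsilon>0$, the matrices
$$M_{\sigma\tau}:=4^{-\nu}\Big(I+\epsilon\sum_l\sigma_lF_l+\epsilon\sum_l\tau_lG_l\Big)$$
are positive definite and sum to $I$. Put $M_\sigma:=\sum_\tau M_{\sigma\tau}$ and $M'_\tau:=\sum_\sigma M_{\sigma\tau}$. A state $X$ lies in $\tilde L_1$ exactly when $\operatorname{tr}(M_\sigma X)=2^{-\nu}$ for all $\sigma$. The same holds for $\tilde L_2$ and the $M'_\tau$.

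Let $\mathcal R=\mathbb C^{2^\nu}\otimes\mathbb C^{2^\nu}\otimes\mathbb C^4$, of dimension $\ell$. Let $U_g$ be the $\ell^2$ Weyl unitaries on $\mathcal R$, which satisfy
$$\ell^{-2}\sum_gU_gZU_g^*=\operatorname{tr}(Z)\,I/\ell.$$
Writing $\mathbf e$ for standard basis vectors, define an isometry on $\mathbb C^4\otimes\mathbb C^{\ell^2}$ by
$$J(v\otimes\mathbf e_g):=\sum_{\sigma,\tau}\big[\mathbf e_\sigma\otimes U_g(\mathbf e_\sigma\otimes\mathbf e_\tau\otimes M_{\sigma\tau}^{1/2}v)\big]\otimes\big[\mathbf e_\tau\otimes\mathbf e_g\big].$$
The brackets indicate the two factors of the tensor product. The state $\Gamma(X):=J(X\otimes I/\ell^2)J^*$ has marginals
$$\sum_\sigma\operatorname{tr}(M_\sigma X)\,\mathbf e_\sigma\mathbf e_\sigma^*\otimes I/\ell,\qquad\sum_\tau\operatorname{tr}(M'_\tau X)\,\mathbf e_\tau\mathbf e_\tau^*\otimes I/\ell^2.$$
Thus its $i$th marginal is maximally mixed exactly when $X\in\tilde L_i$.

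Let $X$ be nonsingular, and let $\Omega$ be a state with $D(\Omega\|\Gamma(X))<\infty$. Then $\Omega=J\Omega'J^*$ for a state $\Omega'$. Let $X'$ be the marginal of $\Omega'$ on $\mathbb C^4$.

Compressing $\mathbf e_\sigma\mathbf e_\sigma^*\otimes I$ on the first factor by $J$ gives $M_\sigma\otimes I$, and similarly on the second factor. Hence $X'\in\tilde L_i$ whenever the $i$th marginal of $\Omega$ is maximally mixed. Moreover,
$$D(\Omega\|\Gamma(X))=D(X'\|X)+D(\Omega'\|X'\otimes I/\ell^2).$$
So projecting $\Gamma(X)$ onto either marginal constraint, or onto both, gives the image under $\Gamma$ of the corresponding projection of $X$.

With reference state $\Gamma(X^0)$, the Sinkhorn iterates are therefore $\Gamma(X^k)$. Since $\Gamma$ is injective, their limit is not optimal. □

We end with a remedy. Replace each exact projection by one step of the proximal-like algorithm of [8], applied to a squared distance:

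$$x^k=\operatorname*{argmin}_{x\in\mathcal K}\Big\{\frac\mu2\operatorname{dist}(x,L_{i(k)})^2+H(x,x^{k-1})\Big\},\qquad\mu>0. \tag{23}$$

**Proposition 5.1** *Let $\mathcal K$ be any symmetric cone, and let $\phi$ be admissible and strongly convex on bounded intervals. If $\mathcal F\ne\emptyset$ and (A2) holds, then the sequence (23) converges to the solution of (1).*

*Proof* The iterates exist and are interior, as in Lemma 2.2. Let $r^k\in W$ be the difference between $x^k$ and its orthogonal projection onto $L_{i(k)}$. Then $y^k-y^{k-1}=-\mu r^k$, and (6) gives
$$H(z,x^{k-1})=H(z,x^k)+d_k+\mu\|r^k\|^2,\qquad z\in\mathcal F.$$

As in Lemma 3.1, the sequence is bounded. Also $\sum_k(\|x^k-x^{k-1}\|^2+\|r^k\|^2)<\infty$. By (A2), $\sum_k\operatorname{dist}(x^k,L)^2<\infty$, so the conclusions of Lemma 3.1 hold for this sequence.

The Cauchy–Schwarz inequality gives $\|y^k-y^0\|\le C\sqrt k$. Hence $g_k\le C\sqrt k\operatorname{dist}(x^k,L)$, and therefore $\liminf_k g_k\le0$. Thus $H(x^*,x^k)\to0$ and $x^k\to x^*$. □

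## 6 Conclusions

We have determined the symmetric cones on which Bregman's method with a regular kernel can be correct without an interior feasible point. They are the products of an orthant and at most one second-order cone. On these cones, entropy-like quasi D-functions suffice, even though they violate (3) when a second-order cone factor $\mathcal K^n$, $n\ge3$, is present. On all other symmetric cones, no regular kernel suffices, but the proximal variant (23) converges for every locally strongly convex quasi D-function.

Two questions remain open here. We do not know whether the exponent $1/3$ in Definition 1.1 can be lowered on the smallest cones, such as $\mathcal K^3\times\mathcal K^3$. Also, the subspaces (15) are not hyperplanes, so Theorem 5.1 does not classify the cones for the method restricted to one equation at a time.
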